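\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{The Worst-Case Optimality of the Lanczos Process among Randomized Methods in Unbounded Dimension, with Application to the Trust-Region Subproblem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $m$ products by a symmetric matrix $A$, the Lanczos process started at $g$ obtains the moments $g^TA^ig$, $i\le 2m$. We prove that, in exact arithmetic and in the worst case over all dimensions, no adaptive randomized method makes better use of $m$ products. Consider any scalar that is determined by the spectral measure of $(A,g)$ and is stable under the addition of small atoms. Every accuracy that randomized methods reach with probability $2/3$ is then reached with certainty from these moments alone. Nothing is lost in the error or in the number of products. The same holds for vector outputs in expected error. In particular, the optimal error for $g^Tf(A)g$, with $f$ continuous and $\|g\|\le1$, is exactly the error of best polynomial approximation of degree $2m$ on the spectral set.

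For trust-region subproblems with the spectrum of $A+\lambda_{opt}I$ in a given interval $[a,b]$, $a>0$, we deduce that the generalized Lanczos trust-region (GLTR) method is optimal to within one product for enclosing the Lagrangian multiplier $\lambda_{opt}$. We characterize its worst-case error exactly. For $b\ge6a$ and $\eps\le b/2$, an enclosure of length $\eps$ costs $\Theta\big(\sqrt{b/(a+\eps)}\,(1+|\log(\eps/a)|)\big)$ products. The convergence factor found by Jia and Wang for the multiplier is therefore best possible, but their bound needs an additional factor proportional to the iteration number, which no method can avoid.
\end{abstract}

\section{Introduction}

We study the trust-region subproblem (TRS)
\begin{equation}\label{trs}
\min_{\|s\|\le\Delta} q(s)=g^Ts+\tfrac12 s^TAs ,
\end{equation}
in which $\Delta>0$, $0\neq g\in\R^n$, and the symmetric matrix $A$ is available only through products $v\mapsto Av$. It is the inner problem of trust-region methods \cite{CGT}. It also arises in regularized least squares, where its multiplier is the regularization parameter \cite{GvM}. Its solutions have the following classical description.

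\begin{theorem}[\cite{CGT,MS}]\label{kkt}
A vector $s_{opt}$ with $\|s_{opt}\|\le\Delta$ solves \eqref{trs} exactly when some $\lambda_{opt}\ge0$ satisfies
\[
(A+\lambda_{opt}I)s_{opt}=-g,\qquad A+\lambda_{opt}I\succeq0,\qquad \lambda_{opt}(\Delta-\|s_{opt}\|)=0 .
\]
\end{theorem}

The generalized Lanczos trust-region (GLTR) method \cite{GLRT} restricts \eqref{trs} to the Krylov subspace $\operatorname{span}\{g,Ag,\ldots,A^kg\}$. At the cost of $m=k+1$ products it returns the solution $s_k$ and the multiplier $\lambda_k$ of the restricted problem. Fix $\Delta$ and $0<a<b$. Let $\cC(a,b)$ be the class of problems, of all orders $n$, for which $aI\preceq A+\lambda_{opt}I\preceq bI$, and put
\[
\kappa=\frac ba,\qquad t=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
Earlier work on the speed of the method, and on whether it can be beaten, falls into three groups.

\begin{itemize}
\item \emph{A-priori bounds.} Zhang, Shen and Li \cite{ZSL} bound $\|s_k-s_{opt}\|$ by a multiple of $t^{m}$ and $q(s_k)-q(s_{opt})$ by a multiple of $t^{2m}$. Carmon and Duchi \cite{CD} add sublinear bounds for the objective. Luk\v{s}an, Matonoha and Vl\v{c}ek \cite{LMV} show that $\lambda_k$ increases towards $\lambda_{opt}$. The principal result of Jia and Wang \cite{JW} is a bound of order $t^{2m}$ for $\lambda_{opt}-\lambda_k$ and large $k$. They conclude that the multiplier takes about half as many iterations as the solution. Feng and Wu \cite{FW} give non-asymptotic bounds for the multiplier.

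\item \emph{Lower bounds for deterministic methods.} For linear systems, Krylov information is optimal up to a factor of about two on orthogonally invariant classes \cite{Chou,NY}, and sharper results hold on particular classes \cite{Nem}. Lower bounds for the objective error of the TRS are proved in \cite{CD}. That paper also shows that an extra random vector breaks one of them, at the price of a dependence on $\log n$.

\item \emph{Lower bounds for randomized methods.} Braverman et al.\ \cite{BHSW} use Wishart matrices. Chewi et al.\ \cite{Chewi} simulate an arbitrary method by a block Krylov method with Gaussian starting vectors and then match moments; see also \cite{BN} and the simulation lemma for vector outputs in \cite[Lemma 6.1]{CEMMU}. The work closest to ours is that of Derezi\'nski, Epperly and Meyer \cite{DEM}. Their bounds for linear systems are within a constant factor of the known numbers of products. Their bound for $\tr f(A)$ already relates $m$ products to polynomials of degree $2m$, but at an error level that is below the best approximation error by a factor polynomial in $m$.
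\end{itemize}

The analysis in \cite{JW} leaves a basic question open. Is the behavior of $\lambda_k$ a property of the GLTR method or of the problem? In other words, could another method, free to randomize and to adapt, obtain a better multiplier from the same number of products?

Since the multiplier is a scalar, this cannot be settled by showing that the output lies in some subspace. One has to determine what $m$ products reveal. The Lanczos process reveals the moments $g^TA^ig$ for $i\le2m$. Random vectors do carry further information, because for a standard Gaussian $z$ the number $z^TA^ig$ has variance $g^TA^{2i}g$. A block Krylov space of depth $m$ built on $g$ and $z$ yields these numbers for all $i\le 2m$, and so it is sensitive to moments of order up to $4m$.

Our main result, Theorem~\ref{main}, says that $m$ products cannot exploit this information in the worst case. It covers every problem that is determined by the spectral measure of $(A,g)$ and is stable in the sense of Definition~\ref{stable}. For a scalar output, an error guaranteed with a fixed probability above $1/2$ is also guaranteed by $m$ Lanczos steps followed by a deterministic computation. For a vector output the same is true of the expected error. To our knowledge, this is the first such reduction for scalar outputs that loses nothing in either the error or the number of products. The proof starts from the simulation idea of \cite{Chewi}. Its new ingredients are an algebraic description of everything that $m$ adaptive products can measure (Lemma~\ref{algebra}) and an integration by parts along the unmeasured directions (Theorem~\ref{indist}).

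We then answer the question about the multiplier. On $\cC(a,b)$ the largest value of $\lambda_{opt}-\lambda_{m-1}$ is the least $D$ for which a polynomial of degree at most $2m-1$ fits between $x^{-2}$ and $(x-D)_+^{-2}$ on $[a,b]$ (Theorem~\ref{exact}). No randomized method guarantees an enclosure of $\lambda_{opt}$ of a given length with two fewer products than the GLTR method needs (Theorem~\ref{optimal}). As $m/\sqrt\kappa\to\infty$, the worst-case error is asymptotic to
\[
4\sqrt{ab}\,(1-t^2)^2\,m\,t^{2m}.
\]
We also find the cost, with its leading constant, for tolerances between $3a$ and $b/2$, the range that matters near the hard case (Theorem~\ref{size}). The factor $m$ is absent from the bound in \cite{JW}; see Remark~\ref{jw}.

All results assume exact arithmetic. The lower bounds concern the worst case over all $n$, and we do not estimate how large $n$ has to be.

Section 2 introduces spectral measures and the model of computation. Section 3 determines the information contained in $m$ products, and section 4 proves the optimality of the Lanczos process. Section 5 treats the multiplier, and section 6 concludes.

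We write $\|\cdot\|$ for the Euclidean norm, $\cP_j$ for the real polynomials of degree at most $j$, $\delta_y$ for the unit mass at $y$, and $x_+=\max\{x,0\}$. A \emph{measure} is nonzero, positive and finitely supported on $\R$. The constants in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$ are absolute.

\section{Preliminaries}

\subsection{Spectral measures and the GLTR method}

The spectral measure $\mu$ of $(A,g)$ is defined by $\int f\,d\mu=g^Tf(A)g$. Its moments are $M_i(\mu)=g^TA^ig$. The $m$ products of the Lanczos process determine $g,Ag,\ldots,A^mg$. They therefore give $M_0,\ldots,M_{2m}$ and every vector $p(A)g$ with $p\in\cP_m$.

Let $G_m\mu$ be the Gauss rule of $\mu$, that is, the unique measure with at most $m$ atoms whose moments agree with those of $\mu$ through order $2m-1$. It is the spectral measure of the projected problem at iteration $k=m-1$ \cite{GM}. After a breakdown we keep the iterates constant, and then $G_m\mu=\mu$.

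Let $\lambda(\mu)$ be the least $\lambda\ge0$ such that $x+\lambda>0$ on the support of $\mu$ and $\int(x+\lambda)^{-2}d\mu\le\Delta^2$. For a problem in $\cC(a,b)$, Theorem~\ref{kkt} gives
\begin{equation}\label{lam}
\lambda_{opt}=\lambda(\mu),\qquad \lambda_{m-1}=\lambda(G_m\mu),\qquad
q(s_{opt})=-\frac12\int\frac{d\mu}{x+\lambda(\mu)}-\frac12\lambda(\mu)\Delta^2 .
\end{equation}
The use of Gauss quadrature for this secular equation goes back to Golub and von Matt \cite{GvM}. The even derivatives of $x^{-2}$ are positive, so the remainder formula of the Gauss rule yields
\begin{equation}\label{under}
\int x^{-2}\,dG_m\mu\le\int x^{-2}\,d\mu\qquad\text{if $\mu$ is supported in $(0,\infty)$}.
\end{equation}
After a shift, this is the inequality $\lambda_k\le\lambda_{opt}$ of \cite{LMV}.

We shall repeatedly use the divided difference at points $\xi_0<\cdots<\xi_{j+1}$. It has nonzero coefficients $\alpha_i$ of alternating sign, and
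\begin{equation}\label{dd}
\sum_{i=0}^{j+1}\alpha_ip(\xi_i)=0\qquad(p\in\cP_j).
\end{equation}
The weights $|\alpha_i|$ at the even and at the odd points thus form two measures with the same moments through order $j$.

\subsection{Methods and spectral problems}

An \emph{$m$-product method} in dimension $n$ receives $g$ and a random seed. It chooses $m$ vectors one after another and is told their products with $A$. It then returns a scalar $\hat\lambda$, a vector $\hat s$, or both. Each choice, and the output, may be any measurable function of what the method has seen. The method may depend on $n$ and on the problem class.

A \emph{spectral problem} consists of a set $\cM$ of measures and a target of one of two kinds.
\begin{itemize}
\item A \emph{scalar} problem has a function $F:\cM\to\R$, and the error is $|\hat\lambda-F(\mu)|$.
\item A \emph{vector} problem has a fixed positive weight function $\rho$ and, for each $\mu\in\cM$, a function $f_\mu$ on the support of $\mu$. The error is $\|\rho(A)(\hat s-f_\mu(A)g)\|$.
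\end{itemize}
An \emph{instance} is a pair $(A,g)$ whose spectral measure $\mu$ lies in $\cM$ and has an atom at every eigenvalue of $A$. The last requirement only strengthens our lower bounds, since no eigenvalue is hidden from $g$. For $\hat s=p(A)g$ the error equals
\[
\ell_\mu(p)=\Big(\int\rho^2(p-f_\mu)^2\,d\mu\Big)^{1/2}.
\]

\begin{definition}\label{stable}
A spectral problem is \emph{stable} if for every finite family $\mu_1,\ldots,\mu_H\in\cM$ with common moments $M_0$ and $M_1$ there is an infinite set $J\subset\R$ with the following property. For any finitely many points $y_l\in J$, the measures
\[
\mu_h^\omega=\mu_h+\sum_l\omega_l\delta_{y_l}
\]
lie in $\cM$ for all sufficiently small $\omega_l>0$. Moreover, as $\omega\to0$, we have $F(\mu_h^\omega)\to F(\mu_h)$ in the scalar case and $f_{\mu_h^\omega}\to f_{\mu_h}$ on the support of $\mu_h$ in the vector case.
\end{definition}

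\begin{lemma}\label{trsstable}
Let $\cM(a,b)$ consist of the measures $\mu$ with $a<x+\lambda(\mu)<b$ on their support. On $\cM(a,b)$, the problems of computing $\lambda_{opt}$, $q(s_{opt})$ and $s_{opt}$ are stable, and their instances belong to $\cC(a,b)$.
\end{lemma}

\begin{proof}
The last claim follows from Theorem~\ref{kkt}. Let $J$ be the intersection of the intervals $(a-\lambda(\mu_h),b-\lambda(\mu_h))$. It is open and contains $M_1/M_0$. Adding atoms cannot decrease $\lambda(\cdot)$. If $\lambda'>\lambda(\mu_h)$, then $\int(x+\lambda')^{-2}d\mu_h<\Delta^2$, and this survives the addition of small atoms in $J$. Hence $\lambda(\mu_h^\omega)\to\lambda(\mu_h)$, and $\mu_h^\omega\in\cM(a,b)$ for small $\omega$. The other two targets converge by \eqref{lam} and by $f_\mu(x)=-1/(x+\lambda(\mu))$.
\end{proof}

\section{The information in $m$ matrix-vector products}\label{info}

Throughout this section we fix $m\ge1$, measures $\mu_1,\ldots,\mu_H$ with the same moments through order $2m$, distinct reals $y_0,\ldots,y_{2m}$, and $\sigma>0$. The supports of the $\mu_h$ may be disjoint.

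\subsection{Random instances and their simulation}

Let $A_h$ be the diagonal matrix of the atoms of $\mu_h$, and let $g_h$ hold the square roots of their weights. We append diagonal entries $y_0$ to $A_h$ and zeros to $g_h$ until the order is the same for all $h$. Put $Y=\operatorname{diag}(y_0,\ldots,y_{2m})$ and draw $\omega$ uniformly from $(0,\sigma)^{2m+1}$. For a large integer $d$ set
\begin{equation}\label{hard}
\bar A=A_h\oplus Y\oplus(Y\otimes I_d),\qquad \bar g=g_h\oplus(\sqrt{\omega_l})_{l=0}^{2m}\oplus0 .
\end{equation}
\emph{Hypothesis $h$} is that the method receives $(U\bar AU^T,U\bar g)$, where $U$ is an independent Haar orthogonal matrix. This pair has spectral measure $\mu_h^\omega$, every eigenvalue is an atom, and its order $n$ does not depend on $h$.

Let $r=m+1$, let $Z$ be an independent $n\times r$ standard Gaussian matrix, and put
\[
B=(b_0,b_1,\ldots,b_r)=(\bar g,\ d^{-1/2}Z).
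\]
Let $\cR=\R[x]^{r+1}$, with coordinate vectors $e_0,\ldots,e_r$. To $u\in\cR$ we attach the vector
\[
[u]=\sum_{l=0}^ru_l(\bar A)b_l\in\R^n,\qquad\text{so that}\quad [xu]=\bar A[u].
\]
For a subspace $V\subset\cR$ define
\[
W(V)=\operatorname{span}\{e_0,\ldots,e_r\}\oplus xV .
\]
If $V$ describes the vectors that have been multiplied by $\bar A$, then $W(V)$ describes those that are known. Let $Su=(u-u(0))/x$ be the backward shift. Then $u\in W(V)$ if and only if $Su\in V$. In particular, $V\subset W(V)$ if and only if $V$ is $S$-invariant.

A \emph{Gram procedure} has an independent random seed and builds subspaces $\{0\}=V_0\subset V_1\subset\cdots\subset V_m$ with
\[
\dim V_i=i,\qquad V_i\subset W(V_{i-1}).
\]
Once $V_i$ is fixed, it is told the inner products $[u]^T[w]$ for $u,w\in W(V_i)$, and nothing else. Finally it returns $\hat\lambda\in\R$ and $\hat u\in W(V_m)$. All its choices are measurable functions of its seed and of what it has been told. Each $V_i$ is $S$-invariant, because $SV_i\subset V_{i-1}$.

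The next lemma is a form of the simulation in \cite{Chewi}. It records the exact subspace that a method uses, without enlarging it to a block Krylov space.

\begin{lemma}\label{simulate}
For every $m$-product method in dimension $n$ there is a Gram procedure with the following property. For each fixed $(\bar A,\bar g)$ in \eqref{hard}, the pair $(\hat\lambda,[\hat u])$ of the procedure has the same law as the pair $(\hat\lambda,U^T\hat s)$ of the method run on $(U\bar AU^T,U\bar g)$.
\end{lemma}

\begin{proof}
The procedure runs the method and samples $U$ one direction at a time. It keeps $w_1,\ldots,w_j$ in the current space $W(V_i)$ with $[w_1],\ldots,[w_j]$ orthonormal. It also keeps orthonormal vectors $\hat w_1,\ldots,\hat w_j\in\R^n$, which stand for $U[w_1],\ldots,U[w_j]$. Given these values, a Haar matrix restricts to a uniformly distributed isometry between the two orthogonal complements. The lists can therefore be extended with the correct conditional law in two ways.
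\begin{itemize}
\item \emph{Forward}, by $w\in W(V_i)$. Obtain $w_{j+1}$ from $w$ by Gram--Schmidt, using the available inner products. With the seed, draw $\hat w_{j+1}$ uniformly among the unit vectors orthogonal to $\hat w_1,\ldots,\hat w_j$.
\item \emph{Backward}, by $\hat v\in\R^n$. Obtain $\hat w_{j+1}$ from $\hat v$ by Gram--Schmidt. Obtain $w_{j+1}$ by Gram--Schmidt from the next unused $e_l$, $l\ge1$. Column $l$ of $Z$ has not yet influenced the lists or the method, so $[w_{j+1}]$ is uniform among the unit vectors orthogonal to $[w_1],\ldots,[w_j]$.
\end{itemize}
An extension is skipped if $[w]$, or $\hat v$, already lies in the span of the corresponding list.

Begin with a forward extension by $e_0$, and hand $\|\bar g\|\hat w_1$ to the method. When the method presents its $i$th vector $\hat v$, extend backward by $\hat v$ and write $\hat v=\sum\beta_j\hat w_j$. Then $v=\sum\beta_jw_j$ lies in $W(V_{i-1})$. Choose $V_i\subset W(V_{i-1})$ of dimension $i$ containing $V_{i-1}$ and $v$. Extend forward by $xv$, write $[xv]=\sum\beta_j'[w_j]$, and answer $\sum\beta'_j\hat w_j$. This is $U\bar AU^T\hat v$.

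A last backward extension by $\hat s$ gives $\hat u$ with $[\hat u]=U^T\hat s$. There are at most $r$ backward extensions in all.
\end{proof}

If the Gram--Schmidt process fails, which has probability zero, we let the procedure finish in some fixed admissible way. It is then defined for arbitrary values of the inner products, whether or not they come from actual vectors.

\subsection{What a Gram procedure can measure}

Let $\cX$ be the space of symmetric matrix polynomials $L=\sum_{i=0}^{2m}L^{(i)}x^i$ with rows and columns indexed by $0,\ldots,r$. We give it the inner product $\langle L,\tilde L\rangle=\sum_i\tr(L^{(i)}\tilde L^{(i)})$. Write $u\circ w=\frac12(uw^T+wu^T)$. For $u,w$ of degree at most $m$ and $L=u\circ w$,
\begin{equation}\label{gram}
[u]^T[w]=\sum_{i=0}^{2m}\tr\big(L^{(i)}B^T\bar A^iB\big).
\end{equation}
The shift $S$ is nilpotent on every finite-dimensional invariant subspace. So an $S$-invariant $V$ of dimension $i\le m$ contains only degrees below $i$, and
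\[
\cL(V)=\operatorname{span}\{u\circ w:\ u,w\in W(V)\}
\]
is a subspace of $\cX$. By \eqref{gram}, it is the space of linear functionals of the block moments $B^T\bar A^iB$ whose values the procedure knows.

Let $\cX''\subset\cX$ be spanned by $x^i\,e_0\circ e_l$ with $m<i\le2m$ and $1\le l\le r$. These directions correspond to the numbers $z^T\bar A^i\bar g$ whose variances involve moments beyond order $2m$. We write $L=L'+L''$ with $L''\in\cX''$ and $L'\perp\cX''$.

\begin{lemma}\label{algebra}
Let $V\subset\cR$ be $S$-invariant of dimension $i\le m$.
\begin{enumerate}
\item[(i)] The dimension of $\cL(V)$ is $\binom{i+r+2}{2}-\binom i2$.
\item[(ii)] If $L\in\cL(V)$ and its entry $L_{00}$ is the zero polynomial, then $L''=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $W=W(V)$, so that $\dim W=i+r+1$.

(i) Identify $u\otimes w$ with the matrix $u(x)w(y)^T$ in two variables. The symmetric tensors $\Phi\in W\otimes W$ form a space of dimension $\binom{i+r+2}2$, and $\cL(V)$ is its image under the substitution $y=x$.

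If $\Phi$ is in the kernel, then $\Phi=(x-y)\Psi$ for an antisymmetric tensor $\Psi=\sum_{j\ge0}\Psi_j(x)y^j$ in $\cR\otimes\cR$. With $\Psi_{-1}=0$, the columns of $x\Psi_j-\Psi_{j-1}$ lie in $W$ for every $j$. Suppose that the columns of $\Psi_{j-1}$ lie in $V\subset W$. Then those of $x\Psi_j$ lie in $W$, and applying $S$ shows that those of $\Psi_j$ lie in $V$. By induction $\Psi\in V\otimes\cR$, and by antisymmetry $\Psi\in V\otimes V$.

Conversely, $(x-y)\Psi$ is in the kernel for every antisymmetric $\Psi\in V\otimes V$. The kernel thus has dimension $\binom i2$.

(ii) Let $\pi u=u_0$. The space $\pi V$ is an $S$-invariant subspace of $\R[x]$. If its dimension is $j$, then it equals $\cP_{j-1}$, where $\cP_{-1}=\{0\}$. Hence $\pi W=\cP_j$. The space $V\cap\ker\pi$ is $S$-invariant of dimension $i-j$, so it contains only degrees below $i-j$. Since $S$ maps $W^0=W\cap\ker\pi$ into it, the elements of $W^0$ have degree at most $i-j$.

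Let $\cL^0$ be the span of all $u\circ w$ with $u\in W^0$ and $w\in W$. Such a product has $(0,0)$ entry zero. Its $(0,l)$ entry is $\frac12w_0u_l$, of degree at most $j+(i-j)\le m$. So $L_{00}=0$ and $L''=0$ on $\cL^0$. It remains to show that every $L\in\cL(V)$ with $L_{00}=0$ lies in $\cL^0$.

Choose $w^j\in W$ with $\pi w^j=x^j$, and put $w^\alpha=S^{j-\alpha}w^j\in W$ for $0\le\alpha\le j$. Then $\pi w^\alpha=x^\alpha$, and $W$ is spanned by $W^0$ and the $w^\alpha$. For $\alpha<j$ we have $w^{\alpha+1}=xw^\alpha+v^\alpha$, where the constant vector $v^\alpha=w^{\alpha+1}(0)$ lies in $W^0$. Thus for $\alpha,\beta<j$,
\[
w^{\alpha+1}\circ w^\beta-w^\alpha\circ w^{\beta+1}=v^\alpha\circ w^\beta-w^\alpha\circ v^\beta\in\cL^0 .
\]
Modulo $\cL^0$, the product $w^\alpha\circ w^\beta$ therefore depends only on $\alpha+\beta$, and its $(0,0)$ entry is $x^{\alpha+\beta}$. So $\cL(V)/\cL^0$ is spanned by elements whose $(0,0)$ entries are $1,x,\ldots,x^{2j}$. These are linearly independent, which proves the claim.
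\end{proof}

Part (ii) says that a high cross moment is never measured without some moment of $\bar g$ being mixed in. Part (i) makes this uniform, even for methods that mix $g$ and random vectors on widely different scales. Let $\Lambda_d:\cX\to\cX$ multiply the $(0,0)$ entry by $\sqrt d$ and leave the other entries unchanged.

\begin{lemma}\label{uniform}
There are numbers $\eta_d\to0$, depending only on $m$ and $d$, such that $\|L''\|\le\eta_d\|\Lambda_dL\|$ for all $S$-invariant $V$ of dimension $m$ and all $L\in\cL(V)$.
\end{lemma}

\begin{proof}
Otherwise there are $\eta>0$, $d_j\to\infty$, subspaces $V^j$ and unit elements $L^j\in\cL(V^j)$ with $\|(L^j)''\|\ge\eta\|\Lambda_{d_j}L^j\|$. Then $\|(L^j)''\|\ge\eta$ and $L^j_{00}\to0$.

All the $V^j$ lie in the finite-dimensional space of elements of degree below $m$. Passing to a subsequence, we may assume that $L^j\to L$ and that orthonormal bases of the $V^j$ converge to a basis of a subspace $V$. This subspace is again $S$-invariant.

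Together with $e_0,\ldots,e_r$, these bases give convergent bases of the $W(V^j)$. Hence the spaces $\cL(V^j)$ are the ranges of matrices that converge to a matrix with range $\cL(V)$. By Lemma~\ref{algebra}(i), all these matrices have the same rank. The ranges therefore converge, and $L\in\cL(V)$. But $L_{00}=0$ and $L''\ne0$, contrary to Lemma~\ref{algebra}(ii).
\end{proof}

\subsection{Indistinguishability}

Define a random element $X\in\cX$ by
\[
X^{(i)}=\begin{pmatrix}M_i&c_i^T\\ c_i&R_i\end{pmatrix},\quad
M_i=\bar g^T\bar A^i\bar g,\quad c_i=Z^T\bar A^i\bar g,\quad
R_i=\frac{Z^T\bar A^iZ-d\,\tr(Y^i)I}{\sqrt d}.
\]
For $L=u\circ w$, relation \eqref{gram} becomes
\begin{equation}\label{gram2}
[u]^T[w]=d^{-1/2}\langle\Lambda_dL,X\rangle+\sum_{l=1}^r\tr L_{ll}(Y).
\end{equation}
The last sum does not depend on $h$, $\omega$ or $Z$. To be told the inner products on $W(V)$ is thus to be told the orthogonal projection of $X$ onto $\Lambda_d\cL(V)$.

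\begin{lemma}\label{limit}
Under hypothesis $h$, the law of $X$ converges in total variation, as $d\to\infty$, to a law with a Lebesgue density $\varphi_h$ on $\cX$. The marginal density $\int\varphi_h\,dX''$ of $X'$ does not depend on $h$.
\end{lemma}

\begin{proof}
Split $Z$ into the rows $Z_*$ that belong to the first two blocks of \eqref{hard} and the $d\times r$ matrices $Z_0,\ldots,Z_{2m}$ that belong to $y_0,\ldots,y_{2m}$ in the third block. The variables $M=(M_i)$ and $c=(c_i)$ are functions of $(\omega,Z_*)$, and their law does not depend on $d$.

We have $M_i=M_i(\mu_h)+\sum_l\omega_ly_l^i$, and the Vandermonde matrix $(y_l^i)$ is invertible. So $M$ determines $\omega$ and has a density that does not depend on $h$. Given $\omega$, the $r$ coordinates of $(c_i)_{i\le2m}$ are independent centered Gaussian vectors with covariance
\[
\big(M_{i+j}(\mu_h^\omega)\big)_{i,j=0}^{2m}.
\]
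This matrix is positive definite, because $\mu_h^\omega$ has at least $2m+1$ atoms. Hence $(M,c)$ has a density. The block $i,j\le m$ of the covariance consists of entries of $M$, so the law of $(M,c_0,\ldots,c_m)$ does not depend on $h$.

Finally,
\[
R_i=d^{-1/2}Z_*^T(A_h\oplus Y)^iZ_*+\sum_ly_l^i\,\Gamma_l,\qquad \Gamma_l=d^{-1/2}(Z_l^TZ_l-dI).
\]
The $\Gamma_l$ are independent of each other and of $(\omega,Z_*)$. By the Wishart formula, each has a density proportional to $\det(I+d^{-1/2}\Gamma)^{(d-r-1)/2}\exp(-\frac12\sqrt d\,\tr\Gamma)$ on $I+d^{-1/2}\Gamma\succ0$. By Stirling's formula it converges pointwise to the Gaussian density proportional to $\exp(-\frac14\tr\Gamma^2)$, and by Scheff\'e's lemma it converges in $L^1$.

Given $(\omega,Z_*)$, the variable $R=(R_i)$ is a fixed invertible linear image of $(\Gamma_l)$ plus a shift that tends to zero. Translation is continuous in $L^1$. So the conditional law of $R$ tends in total variation to a nondegenerate Gaussian law that depends on neither $(\omega,Z_*)$ nor $h$. By dominated convergence, the law of $X$ tends to the product of this law and the law of $(M,c)$. Since $X'$ consists of $M$, $c_0,\ldots,c_m$ and $R$, both claims follow.
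\end{proof}

\begin{theorem}\label{indist}
The total variation distance between the laws of the output $(\hat\lambda,\hat u)$ of a Gram procedure under any two hypotheses $h,h'$ tends to zero as $d\to\infty$, uniformly over all Gram procedures.
\end{theorem}

\begin{proof}
We may fix the seed. An event that concerns the output then has an indicator $\chi(X)$. By Lemma~\ref{limit} it suffices to show that $\int\chi\varphi\,dX\to0$ uniformly, where $\varphi=\varphi_h-\varphi_{h'}$.

We first claim that for every smooth compactly supported $\psi$ on $\cX$ and every unit $E\in\cX''$,
\begin{equation}\label{parts}
\Big|\int\chi\,\partial_E\psi\,dX\Big|\le\eta_d\int\|\nabla\psi\|\,dX .
\end{equation}
The spaces $\Lambda_d\cL(V_i)$ are nested, and their dimensions are fixed by Lemma~\ref{algebra}(i). Choose orthonormal bases for them successively. By \eqref{gram2}, the procedure then observes a fixed number $N$ of values $\xi_j=\langle E_j,X\rangle$. Here $E_1,\ldots,E_N$ are orthonormal, and $E_j$ is a measurable function of $\xi_1,\ldots,\xi_{j-1}$.

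The set of $X$ that produce a given $\xi\in\R^N$ is an affine subspace $\Pi(\xi)$ with normal space $\Lambda_d\cL(V_m)$, and $\chi$ is constant on it. Applying Fubini's theorem $N$ times, first in the direction $E_1$, gives
\begin{equation}\label{fubini}
\int_\cX\Phi\,dX=\int_{\R^N}\Big(\int_{\Pi(\xi)}\Phi\Big)d\xi\qquad(\Phi\in L^1(\cX)).
\end{equation}
For fixed $\xi$, split $E=E_\parallel+E_\perp$ into parts tangent and normal to $\Pi(\xi)$. As $\Lambda_d$ does not change components in $\cX''$, Lemma~\ref{uniform} gives
\[
\|E_\perp\|^2=\langle E,E_\perp\rangle\le\|E_\perp''\|\le\eta_d\|E_\perp\|,
\]
so $\|E_\perp\|\le\eta_d$. The integral of $\partial_{E_\parallel}\psi$ over $\Pi(\xi)$ vanishes. Hence $|\int_{\Pi(\xi)}\chi\,\partial_E\psi|\le\eta_d\int_{\Pi(\xi)}\|\nabla\psi\|$, and \eqref{fubini} yields \eqref{parts}.

Next, $\varphi$ lies in the $L^1$-closure of the span of these derivatives $\partial_E\psi$. Indeed, a bounded function that annihilates all of them is almost everywhere a function of $X'$ alone. It then annihilates $\varphi$ by Lemma~\ref{limit}, and the Hahn--Banach theorem applies.

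Given $\eta>0$, we can therefore approximate $\varphi$ to within $\eta$ in $L^1$ by a finite sum of such derivatives, of functions $\psi_1,\psi_2,\ldots$ that depend on neither $d$ nor the procedure. By \eqref{parts},
\[
\Big|\int\chi\varphi\,dX\Big|\le\eta+\eta_d\sum_j\int\|\nabla\psi_j\|\,dX .
\]
Let $d\to\infty$ and then $\eta\to0$.
\end{proof}

\section{The optimality of the Lanczos process}

\begin{theorem}\label{main}
Consider a stable spectral problem, and let $m\ge1$ and $\eps\ge0$. Suppose that an $m$-product method is given in every dimension $n$.
\begin{enumerate}
\item[(i)] Let the problem be scalar. Suppose that on every instance the error is at most $\eps$ with probability at least $\vartheta$, for a fixed $\vartheta>1/2$. Then there is a function $\phi$ such that
\[
|\phi(M_0(\mu),\ldots,M_{2m}(\mu))-F(\mu)|\le\eps\qquad\text{for all }\mu\in\cM .
\]
\item[(ii)] Let it be a vector problem. Suppose that on every instance the expected error is at most $\eps$. Then for each $\mu\in\cM$ there is $p\in\cP_m$, depending only on $M_0(\mu),\ldots,M_{2m}(\mu)$, with $\ell_\mu(p)\le\eps$.
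\item[(iii)] Let it be a vector problem. Suppose only that on every instance the error is at most $\eps$ with probability at least $\vartheta$, for a fixed $\vartheta>0$. Then $\min_{p\in\cP_m}\ell_\mu(p)\le\eps$ for all $\mu\in\cM$.
\end{enumerate}
In cases (i) and (ii), $m$ Lanczos steps from $g$ thus determine an output whose error is at most $\eps$ on every instance.
\end{theorem}

\begin{proof}
Call two measures in $\cM$ equivalent if their moments agree through order $2m$. Given finitely many equivalent measures, we take $y_0,\ldots,y_{2m}$ in the set $J$ of Definition~\ref{stable}. For small $\sigma$, the random pairs of section~\ref{info} are then instances. By Lemma~\ref{simulate} we may replace the method by a Gram procedure.

(i) Suppose that $\mu_1,\mu_2$ are equivalent and that $F(\mu_1)-F(\mu_2)>2\eps$. Let $\bar F$ be the mean of these two values. For small $\sigma$ we have $F(\mu_1^\omega)>\bar F+\eps$ and $F(\mu_2^\omega)<\bar F-\eps$ for all $\omega$. The event $\hat\lambda>\bar F$ then has probability at least $\vartheta$ under hypothesis 1 and at most $1-\vartheta$ under hypothesis 2. For large $d$ this contradicts Theorem~\ref{indist}. So the values of $F$ on an equivalence class lie in an interval of length $2\eps$, and we let $\phi$ be its midpoint.

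For (ii) and (iii), fix equivalent $\mu_1,\ldots,\mu_H$ and $\eta>0$. Write $\hat u=(p,u')$ with $p=\hat u_0$; both parts have degree at most $m$. Let $\mathrm{err}$ be the error of $[\hat u]$, and let $s^{(1)}$ and $s^{(3)}$ be the first and third blocks of $[\hat u]$ in \eqref{hard}. With probability tending to one, $d^{-1}Z_l^TZ_l\succeq\frac12I$ for all $l$, and then
\[
\|s^{(3)}\|^2=\sum_ld^{-1}\|Z_lu'(y_l)\|^2\ge\frac12\sum_l\|u'(y_l)\|^2 .
\]
The last sum is the square of a norm on vector polynomials of degree at most $m$. On the other hand, $s^{(1)}-p(A_h)g_h$ equals $d^{-1/2}$ times a fixed bilinear function of $u'$ and $Z_*$. So, with probability tending to one,
\[
\|\rho(A_h)(s^{(1)}-p(A_h)g_h)\|\le\eta\,\|\rho(Y\otimes I_d)s^{(3)}\|\le\eta\cdot\mathrm{err}.
\]
The second inequality holds because the third block of the target is zero. The first block of the error is also at most $\mathrm{err}$. If $\sigma$ is small enough, stability and the triangle inequality now give
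\begin{equation}\label{project}
\ell_{\mu_h}(p)\le(1+\eta)\,\mathrm{err}+\eta
\end{equation}
with probability tending to one under hypothesis $h$.

(iii) Take $H=1$. For large $d$, relation \eqref{project} and $\mathrm{err}\le\eps$ hold together with positive probability. Now let $\eta\to0$.

(ii) Suppose first that a measure in the equivalence class has at most $m$ atoms. The square of its node polynomial has integral zero for every member of the class, so it is the only member. Interpolation of $f_\mu$ then gives error zero. Otherwise each $\ell_\mu$ in the class is a convex function on $\cP_m$ with compact sublevel sets.

Put $\eps'=(1+\eta)\eps+2\eta$ and take $T>H\eps'$. By \eqref{project} and Theorem~\ref{indist}, for large $d$ the law of $p$ under the single hypothesis 1 satisfies
\[
\mathbb E\min\{\ell_{\mu_h}(p),T\}\le\eps'\qquad(h=1,\ldots,H).
\]
The event that $\ell_{\mu_h}(p)<T$ for all $h$ has probability at least $1-H\eps'/T$, and $p$ is bounded on it. Let $\bar p$ be the conditional mean of $p$ on this event. By Jensen's inequality, $\ell_{\mu_h}(\bar p)\le\eps'/(1-H\eps'/T)$ for all $h$.

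Letting $T\to\infty$ and $\eta\to0$, we find by compactness that the sets $\{p:\ell_{\mu_h}(p)\le\eps\}$ have a common point. So the compact sets $\{p:\ell_\mu(p)\le\eps\}$, with $\mu$ in the class, have the finite intersection property. Any $p$ in their intersection has the required property.
\end{proof}

For a fixed function $f$, the theorem gives the optimal errors in closed form.

\begin{corollary}\label{forms}
Let $\Omega\subset\R$ be compact and infinite, and let $f$ and $\rho>0$ be continuous on $\Omega$. Consider all $(A,g)$, of all orders, with the spectrum of $A$ in $\Omega$ and $\|g\|\le1$. The least error that $m$-product methods can guarantee with probability $2/3$ is
\[
\min_{p\in\cP_{2m}}\max_\Omega|f-p|\quad\text{for }g^Tf(A)g,\qquad\quad
\min_{p\in\cP_{m}}\max_\Omega\rho|f-p|\quad\text{for }f(A)g .
\]
\end{corollary}

\begin{proof}
In each case let $E$ be the stated value and $p^*$ the best approximation. The outputs $g^Tp^*(A)g$ and $p^*(A)g$ have error at most $E$. For the lower bounds assume $E>0$. Both problems are stable on the measures of mass below one supported in $\Omega$, with $J=\Omega$.

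In the first case, $f-p^*$ alternates between $\pm E$ at $2m+2$ points. By \eqref{dd} we obtain two probability measures with the same moments through order $2m$, for which the integrals of $f$ differ by $2E$.

In the second case, $\rho(f-p^*)$ alternates between $\pm E$ at $m+2$ points $\xi_i$. As in Greenbaum's construction for conjugate gradients \cite{Green}, take the probability measure $\mu$ with weights proportional to $|\alpha_i|/\rho(\xi_i)$. By \eqref{dd}, $\int\rho^2(f-p^*)p\,d\mu=0$ for all $p\in\cP_m$, and so $\min_p\ell_\mu(p)=E$.

Multiply the measures by a factor slightly below one, and apply Theorem~\ref{main}(i) and (iii).
\end{proof}

For example, take $\Omega=[a,b]$, $f(x)=1/x$ and $\rho(x)=x$. The optimal residual for positive definite linear systems is then exactly $2/(t^{m+1}+t^{-m-1})$. In unbounded dimension this closes the constant-factor gap left in \cite[Theorem 1.3]{DEM}.

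\section{Optimal a-priori bounds for $\lambda_{opt}-\lambda_k$}

\subsection{The worst case of the GLTR method}

For $m\ge1$, let $D_m=D_m(a,b)$ be the least $D\ge0$ for which some $P\in\cP_{2m-1}$ satisfies
\begin{equation}\label{band}
x^2P(x)\ge1\quad\text{and}\quad(x-D)_+^2P(x)\le1\qquad\text{for all }x\in[a,b].
\end{equation}
The constant $P=a^{-2}$ is admissible for $D=b-a$. For $D\le b-a$, the admissible polynomials are uniformly bounded on compact subintervals of $(\max\{a,b-a\},b)$, so they form a bounded set. It follows that the minimum exists and, in the same way, that
\begin{equation}\label{semi}
D_m(a,b)\le\liminf_{a'\downarrow a,\ b'\uparrow b}D_m(a',b').
\end{equation}
Clearly $D_m$ is nonincreasing in $m$, and $D_m>0$ because $x^{-2}$ is not a polynomial. The alternation argument below is the classical one for polynomials enclosed between two functions; cf.\ \cite{KS}.

\begin{theorem}\label{exact}
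For every problem in $\cC(a,b)$ and $k=m-1\geq 0$,
\[
0\le\lambda_{opt}-\lambda_k\le D_m .
\]
For each $\lambda>D_m$, the upper bound is attained by a problem of order $m+1$ with $\lambda_{opt}=\lambda$. The projected problem at iteration $k$ of this example also belongs to $\cC(a,b)$.
\end{theorem}

\begin{proof}
Let $P$ be admissible for $D=D_m$. Suppose that $\lambda_{opt}-\lambda_k=D'>D$. Then $\lambda_{opt}>0$, so $\|s_{opt}\|=\Delta$. Let $\mu$ be the spectral measure of $(A+\lambda_{opt}I,g)$. By \eqref{lam}, the atoms of $G_m\mu$ exceed $D'$, and they lie in $[a,b]$. Thus
\[
\Delta^2=\int\frac{d\mu}{x^2}\le\int P\,d\mu=\int P\,dG_m\mu
\le\int\frac{dG_m\mu}{(x-D)^2}<\int\frac{dG_m\mu}{(x-D')^2}\le\Delta^2,
\]
which is a contradiction.

To show that the bound is attained, consider the two sets on which the first and the second inequality in \eqref{band} are equalities. They are finite and disjoint. There must be $2m+1$ increasing points that belong to them alternately. Otherwise some $Q\in\cP_{2m-1}$ would be positive on the first set and negative on the second. For small $\eta>0$, the polynomial $P+\eta Q$ would then satisfy both inequalities strictly, and $D$ could be decreased.

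By \eqref{dd}, these points carry a measure $\mu$ in the first set and a measure $\mu'$ in the second, with the same moments through order $2m-1$. After a common scaling,
\begin{equation}\label{pair}
\int\frac{d\mu}{x^2}=\int P\,d\mu=\int P\,d\mu'=\int\frac{d\mu'}{(x-D)^2}=\Delta^2 .
\end{equation}
One of the two measures has $m$ atoms and is the Gauss rule of the other. By \eqref{under} and \eqref{pair}, $\mu=G_m\mu'$ is impossible. So $\mu$ has $m+1$ atoms and $\mu'=G_m\mu$. Choose a diagonal $A$ of order $m+1$ and a vector $g$ such that $(A+\lambda I,g)$ has spectral measure $\mu$. Then \eqref{pair} gives $\lambda_{opt}=\lambda$ and $\lambda_k=\lambda-D$.

Let $\theta_1<\cdots<\theta_m$ be the atoms of $\mu'$. For the last claim we must show that $\theta_1-D\ge a$. Let $Q\in\cP_{2m-2}$ be the Hermite interpolant of $x^{-2}$ at $\theta_m,\theta_m,\ldots,\theta_2,\theta_2,a$. The divided differences of $x^{-2}$ of order $j$ have sign $(-1)^j$. The remainder formula therefore gives $Q\ge x^{-2}$ on $[a,b]$. For the same reason, with the nodes in the stated order, every term in the Newton form of $Q$ is nonincreasing on $[a,\theta_1]$. Hence $Q(\theta_1)\le Q(a)=a^{-2}$.

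Since $Q(\theta_i)=\theta_i^{-2}$ for $i\ge2$, we have $Q(\theta_i)\le(\theta_i-\theta_1+a)^{-2}$ for all $i$. It follows that
\[
\Delta^2\le\int Q\,d\mu=\int Q\,d\mu'\le\int\frac{d\mu'}{(x-\theta_1+a)^2}.
\]
Comparison with \eqref{pair} gives $D\le\theta_1-a$.
\end{proof}

After $m$ products, the GLTR method thus encloses $\lambda_{opt}$ in $[\lambda_{m-1},\lambda_{m-1}+D_m]$. For an enclosure of length $\eps>0$ it needs
\[
N(\eps)=\min\{m\ge1:\ D_m\le\eps\}
\]
products. Let $N^{ran}(\eps)$ be the least $m\ge1$ such that, in every dimension, some $m$-product method returns an interval of length $\eps$ that contains $\lambda_{opt}$ with probability at least $2/3$ for each problem in $\cC(a,b)$. The method may know $a$, $b$ and $\Delta$.

\begin{theorem}\label{optimal}
For all $0<a<b$ and $\eps>0$,
\[
N(\eps)-1\le N^{ran}(\eps)\le N(\eps).
\]
\end{theorem}

\begin{proof}
The upper bound has just been shown. Let $m=N^{ran}(\eps)$. The midpoint of the returned interval is within $\eps/2$ of $\lambda_{opt}$ with probability at least $2/3$. By Lemma~\ref{trsstable} and Theorem~\ref{main}(i), two measures in $\cM(a,b)$ with the same moments through order $2m$ have multipliers at most $\eps$ apart.

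Apply Theorem~\ref{exact} with $m+1$ in place of $m$ on an interval $[a',b']\subset(a,b)$. The extremal problem and its projected problem have spectral measures in $\cM(a,b)$ with the same moments through order $2m+1$. Hence $D_{m+1}(a',b')\le\eps$. By \eqref{semi}, $D_{m+1}(a,b)\le\eps$, that is, $N(\eps)\le m+1$.
\end{proof}

\subsection{The size of the optimal error}

The following estimates use standard tools of approximation theory: Chebyshev polynomials, Bernstein's bound on the growth of a polynomial outside an interval, and the alternation argument of de la Vall\'ee Poussin \cite{Ach}.

\begin{theorem}\label{size}
\begin{enumerate}
\item[(i)] There is an absolute constant $C$ such that for $m\ge C\sqrt\kappa$,
\[
D_m=4\sqrt{ab}\,(1-t^2)^2\,m\,t^{2m}\,\big(1+O(\sqrt\kappa/m)\big).
\]
\item[(ii)] If $3a\le\eps\le b/2$, then
\[
N(\eps)=\frac{\log(\eps/a)+O(1)}{\gamma},\qquad\text{where }\ \gamma=\log\frac{\sqrt b+\sqrt\eps}{\sqrt b-\sqrt\eps}.
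\]
\item[(iii)] If $\kappa\ge6$ and $0<\eps\le b/2$, then
\[
N^{ran}(\eps)\asymp N(\eps)\asymp\sqrt{\frac b{a+\eps}}\,\Big(1+\Big|\log\frac\eps a\Big|\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\nu=m(1-t^2)$, which lies between $m/\sqrt\kappa$ and $4m/\sqrt\kappa$. We assume that $\nu$ exceeds a large absolute constant. Note that $t^m\le e^{-\nu/2}$. With $c=(\sqrt a+\sqrt b)^2/4$, the claimed main term is
\begin{equation}\label{K}
K=4c(1-t^2)^2\nu t^{2m}=4a(1+t)^2\nu t^{2m}\le16a\nu e^{-\nu}.
\end{equation}
The substitution $x=c(1-tz)(1-t/z)$ maps the upper unit semicircle onto $[a,b]$. Let $e=2m+2$, as an exponent of $z$, and put
\[
\zeta=\frac{z-t}{1-tz},\qquad \psi(z)=\zeta\cdot\big(1-(tz)^{m+1}\big),\qquad
Q_j=\tfrac12\big(z^{-e}\psi(z)^j+z^{e}\psi(1/z)^j\big)
\]
for $j=0,1,2$. Since $\psi$ is a polynomial of degree $m+1$, each $Q_j$ is a real polynomial in $x$ of degree at most $2m+2$.

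On the closed unit disc we have $|\psi-\zeta|\le\exp(-\nu/2)$, and $z^e\psi(1/z)^j$ is a polynomial bounded by $4$. For $|\zeta|\le\frac12$ we have $|z|\le(1+2t)/(2+t)\le1-(1-t^2)/6$, so that $|z|^e\le\exp(-\nu/3)$. Therefore
\[
2z^eQ_j=\zeta^j+O(\exp(-\nu/3))\qquad(|\zeta|\le\tfrac12).
\]
By Cauchy's estimates, the coefficients of $1,\zeta,\zeta^2$ in these three functions form a matrix $I+O(\exp(-\nu/3))$. The corresponding coefficients of
\[
2z^ex=2c(1-t^2)^2\,\zeta\,(t+\zeta)^{2m+1}(1+t\zeta)^{-2m-3}
\]
are $0$, $Kt/(2\nu)$ and $K\big(1+(1-3t^2)/(2\nu)\big)$. So there is a real combination $Q$ of $Q_0,Q_1,Q_2$, with coefficients $K\big((0,0,1)+O(1/\nu)\big)$, such that $Q-x$ vanishes to third order at $\zeta=0$. As $\zeta$ is a local coordinate at $x=0$, we have $Q=x-x^3P_1$ with $P_1\in\cP_{2m-1}$. On $[a,b]$,
\begin{equation}\label{osc}
x-x^3P_1=K\big(\cos\Theta+O(1/\nu)\big),\qquad\Theta=\arg(z^{-e}\zeta^2).
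\end{equation}
The angle $\Theta$ runs continuously from $0$ to $-2m\pi$. Thus $\cos\Theta$ takes the values $\pm1$ alternately at $2m+1$ points.

Let $\tau$ be the Chebyshev polynomial of $[a,b]$ of degree $\lfloor(2m+2)/3\rfloor$, scaled so that $\tau(0)=1$. Then $P_2=((1-\tau)/x)^3$ lies in $\cP_{2m-1}$, and $x^3P_2=1+O(\exp(-\nu/3))$ on $[a,b]$. For suitable absolute constants $C_1,C_2$, the polynomial $P=P_1+K(1+C_1/\nu)P_2$ satisfies
\begin{equation}\label{onesided}
0\le x^3P-x\le2K(1+C_2/\nu)\qquad\text{on }[a,b].
\end{equation}
Since
\begin{equation}\label{convex}
(x-D)^{-2}\ge x^{-2}+2Dx^{-3}\qquad(x>D\ge0),
\end{equation}
this proves $D_m\le K(1+C_2/\nu)$.

Conversely, let $P$ be admissible for $D=D_m$. By \eqref{K} and the bound just proved, $D/a=O(1/\nu)$. So \eqref{band} gives $0\le x^3P-x\le2D+O(K/\nu)$, and hence
\[
|x^3(P-DP_2)-x|\le D+O(K/\nu).
\]
Suppose that $D<K(1-C_3/\nu)$ for a large absolute constant $C_3$. Adding \eqref{osc}, we see that $P-DP_2-P_1\in\cP_{2m-1}$ alternates strictly in sign at $2m+1$ points. This is impossible, and (i) follows.

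(ii) In this range $\gamma\asymp\sqrt{\eps/b}$ and $\gamma\le2$. Let $\mathcal T_j$ be the Chebyshev polynomial of degree $j$ of $[\eps,b]$, with maximum modulus one there. For $0\le x\le\eps$,
\[
|\mathcal T_j(x)|=\cosh(j\gamma_x),\qquad\gamma_x=\operatorname{arcosh}\frac{b+\eps-2x}{b-\eps}.
\]
The function $\gamma_x$ is concave and decreases from $\gamma$ to $0$, so $(1-x/\eps)\gamma\le\gamma_x\le\gamma$. By Bernstein's bound, a polynomial of degree $j$ that is bounded by one on $[\eps,b]$ is bounded by $\exp(j\gamma)$ on $[0,\eps]$.

If $D_m\le\eps$, then some $P$ satisfies \eqref{band} with $D=\eps$. The polynomial $(x-\eps)^2P$ lies between $0$ and $1$ on $[\eps,b]$, and it is at least $(\eps/a-1)^2$ at $x=a$. Thus
\begin{equation}\label{lowersub}
(2m+1)\gamma\ge2\log(\eps/a-1),
\end{equation}
which gives the lower bound.

For the upper bound, apply \eqref{onesided} and \eqref{K} to the interval $[\eps/2,b]$, with $\nu$ of the size of a large absolute constant. This gives a polynomial $P_3$ of degree $O(1/\gamma)$ with $0\le x^3P_3-x\le\eps$ on $[\eps/2,b]$. By Bernstein's bound, $|P_3|=O(\eps^{-2})$ on $[0,\eps]$.

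Now let $\tau=\mathcal T_i/\mathcal T_i(0)$ with $i=\lceil2/\gamma\rceil$. Then $|\tau|\le1$ on $[0,b]$. Moreover, $\tau$ is convex on $[0,\eps]$ and $\tau(\eps)\le\frac12$, so $(1-\tau)/x\ge1/(2\eps)$ on $(0,\eps]$. For an integer $j$ to be chosen, put
\[
P=P_3+\frac\eps8\Big(\frac{1-\tau}x\Big)^3\mathcal T_j^2 .
\]
On $[\eps/2,b]$ we have $P\ge x^{-2}$. On $[\eps,b]$ we have $P\le x^{-2}+2\eps x^{-3}$, and \eqref{convex} gives the second inequality of \eqref{band} with $D=\eps$. On $[a,\eps/2]$ we have $\eps^2P\ge\mathcal T_j^2/64-O(1)$.

It therefore suffices that $\exp(j\gamma(1-u))\ge C_4/u$ for all $u=x/\eps\in[a/\eps,\frac12]$, where $C_4\ge1$ is an absolute constant. For these $u$,
\[
\frac{\log(C_4/u)}{1-u}\le(1+2u)\log\frac{C_4}u\le\log\frac\eps a+O(1).
\]
So $j=(\log(\eps/a)+O(1))/\gamma$ is enough. The degree of $P$ is at most $2j+O(1/\gamma)$, which proves (ii).

(iii) For $\eps\ge3a$, use (ii) and \eqref{lowersub}. For $\eps<3a$, note first that $N(\eps)\ge N(3a)\asymp\sqrt\kappa$. Since $\log(1/t)\asymp\kappa^{-1/2}$, part (i) and \eqref{K} give $\log(a/D_m)\asymp m/\sqrt\kappa$ once $m/\sqrt\kappa$ exceeds an absolute constant. These two facts prove the estimate for $N(\eps)$, and Theorem~\ref{optimal} transfers it to $N^{ran}(\eps)$.
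\end{proof}

\begin{remark}\label{jw}
Theorem 4.11 of \cite{JW}, with the constants given there, implies that $\lambda_{opt}-\lambda_k\le20\,b\,t^{2(k+1)}$ for suitably large $k$. The examples of Theorem~\ref{exact} with $\lambda>b$ satisfy its assumptions. By Theorem~\ref{size}(i), they exceed this bound by a factor that grows linearly in $k$, and they do so at the last iteration before the process terminates. The difficulty lies in the proof of \cite[Theorem 4.8]{JW}. There the sign of a small difference is inferred after $\lambda_k$ is replaced by $\lambda_{opt}$, although the effect of this replacement is not small compared with the difference. The convergence factor $t^2$ asserted in \cite{JW} is correct. By Theorem~\ref{optimal}, no method achieves an error bounded by a constant multiple of $t^{2m}$ on $\cC(a,b)$.
\end{remark}

Finally, the factor of two between the multiplier and the solution, observed in \cite{JW}, belongs to the problem itself.

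\begin{corollary}
Fix $a$, $b$ and $\Delta$, and let $\eps\to0$. On $\cC(a,b)$, the least number of products with which randomized methods attain error $\eps$ with probability $2/3$ is asymptotic to
\[
\frac{\log(1/\eps)}{2\log(1/t)}\quad\text{for }\lambda_{opt},\qquad\qquad
\frac{\log(1/\eps)}{\log(1/t)}\quad\text{for }s_{opt}\text{ in the Euclidean norm}.
\]
The GLTR method attains both.
\end{corollary}

\begin{proof}
The first count follows from Theorems~\ref{optimal} and \ref{size}(i).

For the second, let $\tilde s$ be the $m$th conjugate gradient iterate for $(A+\lambda_{opt}I)s=-g$. The standard bound gives $\|\tilde s-s_{opt}\|\le2\sqrt\kappa\Delta t^m$. Subtracting the two projected systems gives $\|s_{m-1}-\tilde s\|\le D_m\Delta/a$. This proves the upper bound.

For the lower bound, take the probability measure from the proof of Corollary~\ref{forms} for $f=1/x$, $\rho=x$ and $\Omega=[a',b']\subset(a,b)$. Multiply it by $\Delta^2x^2$. The resulting measure lies in $\cM(a,b)$ and has multiplier zero. For it, $\min_{p\in\cP_m}\|p(A)g-s_{opt}\|$ tends to $2\Delta/(t^{m+1}+t^{-m-1})$ as $a'\to a$ and $b'\to b$. Now apply Lemma~\ref{trsstable} and Theorem~\ref{main}(iii).
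\end{proof}

\section{Conclusion}

For stable problems determined by the spectral measure, and in the worst case over all dimensions, randomization and adaptivity do not improve on the information gathered by the Lanczos process with the same number of products. For the TRS in $\cC(a,b)$, this shows that the GLTR method encloses the multiplier optimally to within one product. Its worst-case error is the value of the polynomial problem \eqref{band}, whose size we have determined both at high accuracy and near the hard case.

The proof uses compactness and does not say how large the dimension must be. Some restriction is necessary, since $n$ products determine $A$. Finding the dimension at which the equivalence sets in remains open.

\end{document}
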